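# Exact Shortest Paths with Õ(n/p) Edge Evaluations in Õ(√n) Rounds, for Independent Edges with Polynomially Bounded Integer Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa proved that LazySP, with a connective edge selector, evaluates $O(n/p)$ edges with high probability on an $n$-vertex roadmap whose edges are independently collision-free with probability $p$. These evaluations happen one after another. We show that far less sequential work suffices. Suppose that the edges are independently free with known probabilities of at least $p$, and have integer lengths between $1$ and $W$. Then, with probability at least $1-\delta$, an exact shortest path can be found and certified using $O(n\lambda^3/p)$ evaluations arranged in $O(\sqrt n\,\lambda^{5/2})$ parallel rounds, where $\lambda=\ln(nW/(p\delta))$. We also settle a question left open by those authors: the $\Omega(n/p)$ lower bound holds on simple graphs, provided that $p$ is bounded away from $1$ and is at least a large constant times $(\ln n)/n$.

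## I. Introduction

A sampling-based motion planner represents the possible motions of a robot by a graph $G$, called a *roadmap*. Some edges of $G$ pass through obstacles, and finding out whether a given edge does so requires an expensive collision test, or *query*. The planner wants the shortest collision-free path from a source $s$ to a target $t$, using few queries.

The LazySP algorithms of Dellin and Srinivasa [1] repeatedly query an edge on the shortest path that has not been ruled out. Haghtalab et al. [2] analyzed them when each edge is independently collision-free with probability $p$. Their main theorem bounds the number of queries by $O((n+\ln(1/\delta))/p)$, with probability at least $1-\delta$, for *connective* edge selectors. Later work proved edge optimality among planners that grow a tree from the source [3], and studied how to balance queries against search effort [4].

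In this analysis each query waits for the previous answer. Collision tests can run side by side, however, and planners such as MPLP [5] gain considerably from this in experiments. The difficulty is that the edges that matter far from $s$ depend on answers near $s$, so early queries may be wasted. This leads us to ask:

> *Can an exact planner stay close to $n/p$ queries on every roadmap while waiting for answers far fewer than $n$ times?*

For related problems on random subgraphs, little adaptivity is needed. A single batch of queries suffices to find a minimum spanning tree [6], or to approximate distances in undirected graphs [7], and maximal matchings can be found with $O(n/p)$ expected queries in $O(\log n/p)$ rounds [8]. For exact shortest paths with polynomially bounded integer lengths, parallel algorithms achieve near-linear work and depth $n^{1/2+o(1)}$ [9, 10]. Smaller depth is known on denser graphs [11, 12], and $n^{1/3+o(1)}$ passes suffice in the semi-streaming model [12]. These shortest-path algorithms read every edge, so their guarantees do not bound queries. Their shortcut constructions may be adaptable to the query model, but we do not use them.

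In Section III we answer the question affirmatively, for independent edges with known probabilities and polynomially bounded positive integer lengths. Our main result is a planner that makes $\tilde O(n/p)$ queries in $\tilde O(\sqrt n)$ rounds on any directed or undirected multigraph. Here $\tilde O$ hides powers of $\lambda$. Compared with the theorem of [2], the number of rounds falls from order $n/p$ to roughly $\sqrt n$, and the query bound grows by a factor of $O(\lambda^3)$. The planner is not itself a LazySP algorithm, because it queries edges on many plausible shortest paths at once.

How good is a query bound of $n/p$? The matching lower bound in [2] uses parallel edges. For simple graphs, that paper notes a bound of $\Omega(n/\ln n)$ for constant $p$ and leaves the gap open. In Section IV we prove an $\Omega(n/p)$ bound on simple graphs with unit lengths, whenever $C(\ln n)/n\le p\le p_0<1$. In this range, LazySP with a connective selector is therefore worst-case optimal on simple graphs too, and our planner's query bound is optimal up to its logarithmic factors.

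## II. The Model

We use the model of [2], with edge lengths and rounds made explicit. The input is a loopless multigraph $G=(V,E)$, directed or undirected, with $n\ge2$ vertices. Each edge $e$ has a length $w_e\in\{1,\dots,W\}$ and a known probability $p_e\in[p,1]$. It is *free* with probability $p_e$, independently of the other edges, and *blocked* otherwise. The free edges form the *realization* $G'$. Unit lengths and $p_e=p$ give the basic setting of [2].

A query reveals whether an edge is free. The *state* is the pair $(Q_y,Q_n)$ of sets of edges found to be free and blocked, respectively. A state is a *certificate* if either

- $Q_y$ contains an $s$–$t$ path that is shortest in $(V,E\setminus Q_n)$, or
- $(V,E\setminus Q_n)$ has no $s$–$t$ path.

An algorithm is *correct* if it always ends with a certificate, whatever the realization and its own random choices. In one *round*, it submits a set of queries and then receives all their answers.

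LazySP makes one query per round. Its selector is *connective* if it always chooses an edge joining two different components of $(V,Q_y)$.

Besides Hoeffding's inequality, we use two standard facts. A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ (Chernoff). A nonnegative supermartingale that starts at a value at most $z$ ever reaches $z/\delta$ with probability at most $\delta$ (Ville).

## III. The Parallel Setting

This section proves our main result.

**Theorem 1.** *In the model of Section II, let $\delta\in(0,1/2]$ and $\lambda=\ln(nW/(p\delta))$. There is a correct randomized algorithm that, with probability at least $1-\delta$, makes*
$$O\!\left(\frac{n\lambda^3}{p}\right)\text{ queries in }O\!\left(\sqrt n\,\lambda^{5/2}\right)\text{ rounds.}$$
*It performs a number of arithmetic operations polynomial in $n$, $|E|$, $W$, $1/p$ and $1/\delta$.*

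The idea is to score each unqueried edge by a geometric mean of two quantities: how much shortest paths are expected to use it, and how much its absence is expected to hurt. New information cannot increase such a score in expectation. We will show that the scores cannot be spread evenly over many more than $n/p$ edges. Consequently, some batch always carries a sizable share of the total score, and querying the batch removes that share. Once the total is tiny, one more round gives a certificate.

Choosing queries by sampling hypothetical realizations goes back at least to Goemans and Vondrák [6]. Our main inequality, Lemma 3, is similar in form to the information-ratio bounds of Russo and Van Roy [13].

### A. Scoring the Edges

We first limit the size of the graph. Let $k=\lceil\ln(8n^2/\delta)/p\rceil$. From each class of more than $k$ parallel edges, keep only $k$ shortest ones. We work in this pruned graph, and return to the discarded edges at the end of the proof.

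Regard an undirected edge as two opposite *arcs*, and a directed edge as one. An arc $a$ inherits the length $w_a$, probability $p_a$ and status of its edge. The *mass* of a set $B$ of arcs is $p(B)=\sum_{a\in B}p_a$. Let $m\le n^2k$ be the number of arcs; we may assume $m\ge1$. Set
$$\Lambda=nW,\qquad \eta=\frac{p\delta}{16},\qquad \varepsilon=\frac{\eta^2}{2mn^2},\qquad \gamma=\frac{\eta}{16m}.$$
The logarithms of $m$, $\Lambda$, $1/\eta$ and $1/\varepsilon$ are all $O(\lambda)$.

For a realization $G'$, let $D(v)=\min\{\operatorname{dist}_{G'}(s,v),\Lambda\}$. Thus $D(v)=\Lambda$ exactly when $v$ is unreachable. The *reduced length* of an arc $a=(u,v)$ is the integer
$$r_a=D(u)+w_a-D(v).$$
Write $r_a^-=\max\{-r_a,0\}$, and note that $|r_a|\le2\Lambda$ and $r_a^-\le\Lambda$. We call $a$ *tense* if $r_a<0$. By the triangle inequality, every tense arc is blocked.

For each reachable $v$, choose a shortest $s$–$v$ path by a fixed rule that depends only on $G'$. Let $X_a\le n$ count the chosen paths that use $a$. Then $\sum_aX_a\le n^2$.

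Now fix a state, and let $U$ be the set of arcs of unqueried edges. For the rest of this subsection, probabilities and expectations are conditioned on the state. The unqueried edges remain independent, with their original probabilities.

**Definition 1.** Let $x_a=\mathbb E[X_a]$ and $y_a=\mathbb E[r_a^-]$. The *score* of $a\in U$ is $g_a=\sqrt{x_ay_a/p_a}$. Put
$$\Theta=\sum_{a\in U}p_ag_a,\qquad J=\sum_{a\in U}p_ag_a^2=\sum_{a\in U}x_ay_a .$$

Our goal is to bound $\Theta^2$ by roughly $nJ$. The first step measures the paths of one realization against the distances of another.

**Lemma 1.** $\displaystyle\sum_{a\in U}x_a\,\mathbb E|r_a|\le2J$.

*Proof.* Draw two independent realizations given the state, and mark quantities of the second with a tilde. If $v$ is reachable in the first, the sum of $\tilde r_a$ along its chosen path telescopes to $D(v)-\tilde D(v)$. If it is unreachable, then $D(v)-\tilde D(v)\ge0$. Hence
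$$\sum_aX_a\tilde r_a\le\sum_v\big(D(v)-\tilde D(v)\big).$$
Taking expectations gives $\sum_ax_a\mathbb E[r_a]\le0$. Arcs known to be blocked have $x_a=0$, and arcs known to be free have $r_a\ge0$. Therefore $\sum_{a\in U}x_a\mathbb E[r_a]\le0$. The lemma follows from $|r_a|=r_a+2r_a^-$. ∎

The second step shows that $y_a$ can be a substantial part of $\mathbb E|r_a|$ only on a set of arcs of mass about $n$. The reason is that a set of tense arcs is entirely blocked, which is unlikely if the set has large mass and a short description. This is the counting principle behind Occam's razor bounds in learning theory [14]. We obtain short descriptions by rounding distances along a spanning forest.

**Lemma 2.** *Let $\rho_a=\mathbb E|r_a|+\varepsilon$. Then $\displaystyle\sum_{a\in U}\frac{p_ay_a}{\rho_a}=O(n\lambda^2)$.*

*Proof.* Let $T$ be a minimum spanning forest of $U$ under the weights $\rho_a$, ignoring directions. Let $\sigma$ range over the $O(\lambda)$ integer powers of two in $[\varepsilon,6\Lambda]$, and define
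$$A_\sigma=\{a\in U:\sigma/2<\rho_a\le\sigma\},\qquad T_\sigma=\{f\in T:\rho_f\le\sigma\}.$$
The sets $A_\sigma$ partition $U$. By minimality of $T$, the endpoints of each arc of $A_\sigma$ are joined by a path in $T_\sigma$. Define the random variables
$$S_\sigma=\sum_{f\in T_\sigma}|r_f|,\qquad R_\sigma=\max_{a\in A_\sigma}r_a^-,$$
with $R_\sigma=0$ if $A_\sigma$ is empty.

As $T$ is a forest, we can fix $\pi:V\to\mathbb Z$ with $\pi(v)=\pi(u)+w_f$ for every $f=(u,v)\in T$. Put $\phi=D-\pi$. Every arc $a=(u,v)$ then satisfies
$$r_a=c_a+\phi(u)-\phi(v),\tag{1}$$
where $c_a=\pi(u)+w_a-\pi(v)$ is not random and vanishes on $T$.

*Describing tense arcs.* Fix a realization, a scale $\sigma$, and a power of two $\tau\in[1,\Lambda]$. For $\xi\in[0,1)$, let $\psi(v)=\lfloor2\phi(v)/\tau+\xi\rfloor$. If $\xi$ is uniform, then $\psi$ differs at the ends of $f\in T$ with probability at most $2|r_f|/\tau$. We can therefore choose $\xi$ so that $\psi$ changes across only $j\le2S_\sigma/\tau$ arcs of $T_\sigma$. Consider
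$$F=\Big\{a=(u,v)\in A_\sigma:\ c_a+\tfrac\tau2\big(\psi(u)-\psi(v)\big)\le-\tfrac\tau2\Big\}.$$
By (1), the expression being tested differs from $r_a$ by less than $\tau/2$. So $F$ contains every $a\in A_\sigma$ with $r_a\le-\tau$. Moreover, every arc of $F$ is tense, and hence blocked.

Given $\sigma$ and $\tau$, the set $F$ is determined by listing the $j$ forest arcs across which $\psi$ changes, together with these changes. Indeed, each required difference $\psi(u)-\psi(v)$ is a signed sum along a path in $T_\sigma$. Each change is a nonzero integer of absolute value at most $5\Lambda$. Thus $F$ belongs to a family of at most $(10n\Lambda)^j$ sets that does not depend on the realization.

A fixed set $F\subseteq U$ is entirely blocked with probability at most $e^{-p(F)/2}$, since an edge has at most two arcs. Take a union bound over $\sigma$, $\tau$, $j$ and these families. The probability that some entirely blocked member has mass above $b(j+1)$ is at most
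$$O(\lambda^2)\sum_{j\ge0}(10n\Lambda)^je^{-b(j+1)/2}\le\frac{\varepsilon}{m\Lambda}$$
for a suitable $b=O(\lambda)$. Let $\mathcal G$ be the complementary event. On $\mathcal G$, for all $\sigma$ and $\tau$,
$$p\big(\{a\in A_\sigma:r_a\le-\tau\}\big)\le b\,(1+2S_\sigma/\tau).\tag{2}$$

*Summing over scales.* A nonnegative integer $z$ is at most the sum of the powers of two in $[1,z]$. Multiplying (2) by $\tau$ and summing over $\tau\le R_\sigma$ therefore gives, on $\mathcal G$,
$$\sum_{a\in A_\sigma}p_ar_a^-\le2b\big(R_\sigma+S_\sigma\log_2(2\Lambda)\big).$$
For $a\in A_\sigma$, equation (1) expresses $r_a-\mathbb E[r_a]$ as a signed sum of the variables $r_f-\mathbb E[r_f]$ along a path in $T_\sigma$. Also $|\mathbb E[r_a]|\le\sigma$. Hence $R_\sigma\le\sigma+S_\sigma+\mathbb E[S_\sigma]$. Since $\mathbb E[S_\sigma]\le\sum_{f\in T_\sigma}\rho_f$, and $\rho_a>\sigma/2$ on $A_\sigma$, we obtain
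$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{a\in A_\sigma}\frac{p_ar_a^-}{\rho_a}\Big]\le4b+O(b\lambda)\sum_{f\in T_\sigma}\frac{\rho_f}{\sigma}.$$
Each of the fewer than $n$ arcs $f\in T$ has $\sum_{\sigma\ge\rho_f}\rho_f/\sigma\le2$. Summing over $\sigma$ thus gives $O(nb\lambda)=O(n\lambda^2)$.

Finally, $\sum_{a\in U}p_ar_a^-/\rho_a\le m\Lambda/\varepsilon$ always holds, so the complement of $\mathcal G$ contributes at most $1$ to the expectation. ∎

The sum in Lemma 2 is also at most $m$, because $y_a\le\rho_a$. We may therefore fix a bound $M$ on it, valid in every state, with $1\le M\le m$ and $M=O(n\lambda^2)$.

**Lemma 3.** *If $\Theta\ge\eta$, then $\Theta^2\le4MJ$.*

*Proof.* By Cauchy–Schwarz and Lemmas 1 and 2,
$$\Theta^2\le\Big(\sum_{a\in U}\frac{p_ay_a}{\rho_a}\Big)\Big(\sum_{a\in U}x_a\rho_a\Big)\le M(2J+\varepsilon n^2)\le2MJ+\frac{\eta^2}2 .$$
The last term is at most $\Theta^2/2$. ∎

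### B. The Algorithm

The algorithm uses estimates $\hat g_a\ge0$ of the scores. Call them *valid* if
$$g_a-\gamma\le\hat g_a\le g_a\quad\text{for all }a\in U.$$
Obtaining them requires no queries. Sample realizations consistent with the state, compute their shortest paths, and estimate each $x_a$ and $y_a$ by its sample mean. If all these means are accurate to within $\zeta=p\gamma^2/(8\Lambda)$, then each product $x_ay_a$ is accurate to within $2\zeta\Lambda$. Each score is then accurate to within $\sqrt{2\zeta\Lambda/p}=\gamma/2$. Subtracting $\gamma/2$ and truncating at zero gives valid estimates. By Hoeffding's inequality, $O((\Lambda/\zeta)^2\ln(m/\delta))$ samples make the failure probability at most $\delta/(8(m+1))$.

**Algorithm 1.**

1. Compute estimates $\hat g_a$. Let $\hat\Theta=\sum_{a\in U}p_a\hat g_a$ and $\hat J=\sum_{a\in U}p_a\hat g_a^2$.
2. If $\hat\Theta<\eta$, go to line 4.
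3. Let $\theta=\hat J/(2\hat\Theta)$. Among the classes $\{a\in U:2^j\theta\le\hat g_a<2^{j+1}\theta\}$, for integers $j\ge0$, choose a class $B$ maximizing $\sum_{a\in B}p_a\hat g_a^2$. Query its edges and return to line 1.
4. Let $D_0(v)$ be the distance from $s$ to $v$ avoiding $Q_n$, truncated at $\Lambda$. For each $v$, choose $k$ arcs $a=(u,v)\in U$ with $D_0(u)+w_a=D_0(v)$, or all such arcs if there are fewer. Query the chosen edges in one round.
5. If the answers are not a certificate for the original graph, query all its remaining edges. Return the certified answer.

We call an execution of line 3 a *step*. Arcs with $\hat g_a<\theta$ contribute at most $\theta\hat\Theta=\hat J/2$ to $\hat J$, so $B$ is nonempty. There are therefore at most $m$ steps.

A step of small mass will probably find all its edges blocked, so we need not give it a round of its own. Call a step *small* if $p(B)<1$, and *large* otherwise. We schedule the steps as follows.

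- A large step takes one round.
- At a small step, simulate the algorithm ahead under the assumption that every answer is "blocked". Collect consecutive small steps until their total mass reaches $1$, the next step is large, or the loop ends. Query all the collected edges in one round; their mass is below $2$. Then release the true answers to the algorithm step by step, stopping after the first step that contains a free edge. Any further answers are withheld until the algorithm asks for them.

The $i$th execution of line 1 uses its own independent random seed, and simulations of that execution use the same seed. The schedule therefore does not change the sequence of steps. Below, the state always consists of the released answers.

### C. Query and Round Complexity Bounds

*Proof of Theorem 1.* Line 5 guarantees correctness. The bound on computation follows from the sample size and the bound of $m$ steps.

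Except with probability $\delta/8$, all estimates used in the actual run are valid. Let $B_i$ be the batch of step $i$, and let $\mu_i=p(B_i)$.

**Claim 1.** *Apart from invalid estimates and a further event of probability at most $\delta/8$,*
$$\sum_i\mu_i=O(n\lambda^3)\qquad\text{and}\qquad\sum_i\sqrt{\mu_i}=O(\sqrt n\,\lambda^{5/2}).$$

*Proof.* Let $\Theta_i$ be the value of $\Theta$ before step $i$. Let
$$\beta_i=\frac1{\Theta_i}\sum_{a\in B_i}p_ag_a\in[0,1]$$
be the share of the score in the batch, with $\beta_i=0$ if $\Theta_i=0$.

We first bound $\beta_i$ from below when the estimates are valid, omitting the index $i$. We have $\Theta\ge\hat\Theta\ge\eta$ and $\hat g_a^2\ge g_a^2-2\gamma g_a$. Lemma 3 and $M\le m$ give
$$\hat J\ge J-2\gamma\Theta\ge\frac{\Theta^2}{4M}-\frac{\eta\Theta}{8m}\ge\frac{\Theta^2}{8M}.$$
In particular, $\theta\ge\Theta/(16M)$. Every estimate is at most $\Theta/p$, so at most $K=1+\log_2(16M/p)=O(\lambda)$ classes are nonempty. Together they contribute at least $\hat J/2$ to $\hat J$. If $z\ge\theta$ is the lower endpoint of the chosen class, then
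$$4z^2\mu\ge\frac{\hat J}{2K}\ge\frac{\Theta^2}{16MK}.$$
Since $\beta\Theta\ge z\mu$, the two lower bounds on $z$ yield
$$\beta_i\ge\max\left\{\frac{\mu_i}{16M},\ \sqrt{\frac{\mu_i}{64MK}}\right\}.\tag{3}$$

Next we bound $\sum_i\beta_i$. Condition on the history up to the choice of $B_i$. The variables $X_a$ and $r_a^-$ are fixed functions of $G'$. Their conditional means $x_a'$ and $y_a'$ after the step therefore have expectations $x_a$ and $y_a$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{x_a'y_a'}\le\sqrt{x_ay_a}.$$
The arcs of $B_i$ leave $U$, so
$$\mathbb E[\Theta_{i+1}]\le(1-\beta_i)\Theta_i\le e^{-\beta_i}\Theta_i ,$$
whether or not the estimates are valid. Thus $\Theta_i\exp(\sum_{j<i}\beta_j)$, stopped when the loop ends, is a nonnegative supermartingale. It starts at a value at most $m\Lambda$. By Ville's inequality, it stays below $8m\Lambda/\delta$ except with probability $\delta/8$.

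With valid estimates, $\Theta_i\ge\eta$ before the last step, and that step has $\beta_i\le1$. Hence
$$\sum_i\beta_i\le1+\ln\frac{8m\Lambda}{\delta\eta}=O(\lambda).$$
Combining this with (3) gives $\sum_i\mu_i=O(M\lambda)$ and $\sum_i\sqrt{\mu_i}=O(\sqrt{MK}\,\lambda)$. ∎

We now convert these sums into rounds and queries.

**Claim 2.** *Apart from the preceding failures and a further event of probability at most $\delta/8$, lines 1–4 use $O(\sqrt n\,\lambda^{5/2})$ rounds and $O(n\lambda^3/p)$ queries.*

*Proof.* Let $Y_i$ indicate that step $i$ finds a free edge, and let $Y$ be the sum of $Y_i$ over the small steps. Given the history up to the choice of $B_i$, we have $\Pr[Y_i=1]\le\mu_i$, and so $\mathbb E[e^{Y_i}]\le e^{2\mu_i}$. Apply Ville's inequality to the running product of $e^{Y_i-2\mu_i}$ over small steps. Except with probability $\delta/8$,
$$Y\le2\sum_{i\text{ small}}\mu_i+\ln\frac8\delta\le2\sum_i\sqrt{\mu_i}+\ln\frac8\delta .$$

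Every round of the loop is of one of three kinds.

1. It consists of small steps and finds a free edge. There are at most $Y$ such rounds.
2. It is not of the first kind, and the steps it completes have total mass at least $1$. Those steps contribute at least $1$ to $\sum_i\sqrt{\mu_i}$, which therefore bounds the number of such rounds.
3. It is of neither kind. Then it is followed by a large step or by the end of the loop, so there are at most $1+\sum_i\sqrt{\mu_i}$ such rounds.

Line 4 adds one round, and Claim 1 gives the round bound.

Only rounds of the first kind query edges outside the steps they complete. The total mass queried in the loop is thus at most $\sum_i\mu_i+2Y=O(n\lambda^3)$. Every query accounts for mass at least $p$. Line 4 adds at most $nk=O(n\lambda/p)$ queries. ∎

It remains to show that line 5 is unlikely to make any queries.

**Claim 3.** *Apart from invalid estimates and a further event of probability at most $3\delta/8$, the answers after line 4 form a certificate for the original graph.*

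*Proof.* Consider the state in which the loop ends. With valid estimates, $\Theta\le\hat\Theta+m\gamma<2\eta$. Condition on any such state. For $a=(u,v)\in U$, let $q_a$ be the probability that $a$ is tense. By integrality, $y_a\ge q_a$.

We also have $x_a\ge p_aq_a$. To see this, consider the event that $a$ would be tense if its edge were blocked. This event depends only on the other edges and has probability at least $q_a$. On this event, making the edge free strictly shortens the distance to $v$, so every shortest path to $v$ ends with $a$.

It follows that $p_ag_a=\sqrt{p_ax_ay_a}\ge pq_a$. The probability that any arc of $U$ is tense is therefore at most $\Theta/p<\delta/8$.

We exclude two more events. The first is that some vertex has $k$ arcs chosen in line 4, all of them blocked. This has probability at most $ne^{-pk}\le\delta/8$. The second is that some pruned class of parallel edges has all its $k$ retained edges blocked. This has unconditional probability at most $n^2e^{-pk}\le\delta/8$.

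Suppose that none of the three events occurs. Then every retained arc outside $Q_n$ has $r_a\ge0$, already when the loop ends. The same holds for every discarded arc, since it is at least as long as a free parallel arc. Summing reduced lengths shows that every $s$–$v$ path of the original graph avoiding $Q_n$ has length at least $D(v)$. In particular $D_0\ge D$. Also $D_0\le D$, because $Q_n$ contains no free edge. Hence $D_0=D$.

If $D(t)=\Lambda$, then no $s$–$t$ path avoids $Q_n$, as every simple path is shorter than $\Lambda$. This is a certificate.

Otherwise, note that every reachable $v\ne s$ has a free incoming arc with $r_a=0$. After line 4, some such arc has been verified: either all the candidates have been queried, or $k$ were queried in line 4 and one of them was free. Following these arcs backward from $t$ strictly decreases $D$ and ends at $s$. We obtain a verified path of length $D(t)$, which again gives a certificate. ∎

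The excluded events have total probability at most $6\delta/8<\delta$. This proves Theorem 1. ∎

## IV. The Simple-Graph Setting

We turn to the lower bound. The construction in [2] is a chain of bundles of parallel edges, in which every $s$–$t$ path has $n-1$ edges that must be found. We instead count the blocked edges needed to prove that no shorter path exists.

Our graph has a sparse system of fast edges and a reliable system of slow ones. Fast edges fail often enough that every free path loses a constant fraction of its speed. Slow edges, however, make it cheap to get around any small set of blocked fast edges. To certify the loss, an algorithm must therefore expose a constant fraction of all the fast edges.

**Theorem 2.** *For every $p_0\in(0,1)$ there are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $p$ with $C(\ln n)/n\le p\le p_0$. There is a simple undirected graph on $n$ vertices, with unit lengths and all $p_e=p$, for which, with probability at least $0.9$, every certificate has $|Q_n|\ge cn/p$.*

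The bound thus applies to every correct algorithm, even one that knows $G'$ in advance.

*Proof.* Put
$$A=200,\qquad N=\lceil A\max\{1/p,\ln n\}\rceil,\qquad L=\lfloor n/(3N)\rfloor,\qquad h=\lceil\log_2N\rceil .$$
For large $n$ we have $N\le201n/(C\ln n)$. Consequently,
$$NL\ge n/4,\qquad L\ge C(\ln n)/804,\qquad h\le2\ln n.$$
We will choose $\alpha\in(0,1]$ depending only on $p_0$. We then take $C$ large enough that $\alpha L\ge4h+4$.

Arrange the vertices in the sequence
$$\{s\},\ V_0,\ Z_1,\ V_1,\ \dots,\ Z_L,\ V_L,\ \{t\},$$
where each *layer* $V_i$ or $Z_i$ has $N$ vertices. Leftover vertices are isolated. There are two kinds of edges.

- *Fast edges* form a simple $d$-regular bipartite graph between $V_{i-1}$ and $V_i$, for each $i$, where $d=\max\{1,\lfloor1/(2p)\rfloor\}$. Note that $d\ge1/(4p)$ and $dp\le q$, where $q=\max\{p_0,1/2\}<1$.
- *Slow edges* join consecutive sets in the sequence. Each possible pair is included in $G$ independently with probability $A/(pN)\le1$.

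The graph is simple. Over the joint choice of $G$ and $G'$, each possible slow edge is present and free independently with probability $A/N$.

**Claim 4.** *With probability at least $0.9$ over $G$ and $G'$, all of the following hold.*

*(a) Every set of at least $N/4$ vertices in a layer has at least $3N/4$ neighbors, through free slow edges, in each adjacent layer.*

*(b) In $G'$, at least $3N/4$ vertices of $V_h$ are within distance $2h+1$ of $s$. The same holds for $V_{L-h}$ and $t$.*

*(c) $\operatorname{dist}_{G'}(s,t)>(1+\alpha)L$.*

*Proof.* If (a) fails, then two sets of at least $N/4$ vertices in adjacent layers have no free edge between them. This has probability at most $n4^Ne^{-AN/16}\le0.01$.

For (b), explore forward from $s$ along free slow edges, one set of the sequence at a time. Give $\{s\}$ position $0$. Suppose that $z\ge\min\{2^j,N/4\}$ vertices are reached at position $j<h$. The number reached at position $j+1$ is binomial, with mean at least
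$$N(1-e^{-Az/N})\ge\tfrac12\min\{A2^j,N\}.$$
By the Chernoff bound, this number is at least $\min\{2^{j+1},N/4\}$, except with probability $\exp(-\min\{A2^j,N\}/16)$. These failure probabilities sum to at most
$$\sum_{j\ge0}e^{-A2^j/16}+he^{-N/16}\le0.01 .$$
Otherwise, at least $N/4$ vertices are reached at position $h$. By (a), at least $3N/4$ are then reached at position $2h+1$, which is $V_h$. The argument for $t$ is symmetric.

For (c), give each vertex a height equal to half its position. Call a move along a path *regular* if it uses a fast edge in the forward direction. Such a move gains height $1$, and any other move gains at most $1/2$. An $s$–$t$ path must gain $L+1$. If its length $\ell$ is at most $(1+\alpha)L$, then $\ell\ge L$ and it has at most $2\alpha\ell$ irregular moves.

In the expected number of free simple paths, each regular move contributes a factor of at most $dp\le q$. Each irregular move contributes at most $dp+2A\le3A$. With $\chi=(1-q)/(6A)$, the expected number of such free paths of length $\ell$ is therefore at most
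$$\sum_{j\le2\alpha\ell}\binom\ell j q^{\ell-j}(3A)^j\le\chi^{-2\alpha\ell}(q+3A\chi)^\ell=\kappa^\ell,\qquad\text{where }\kappa=\chi^{-2\alpha}\,\frac{1+q}2 .$$
Choose $\alpha$ small enough that $\kappa<1$. Then (c) fails with probability at most $\kappa^L/(1-\kappa)$, which is at most $0.01$ for large $n$. ∎

By averaging, we can fix $G$ so that (a)–(c) hold with probability at least $0.9$ over $G'$. Take such a realization and any certificate, and let $H=(V,E\setminus Q_n)$. Then $H$ contains $G'$, and
$$\operatorname{dist}_H(s,t)=\operatorname{dist}_{G'}(s,t)>(1+\alpha)L.\tag{4}$$

We construct a short path in $H$. Let $b_i$ count the fast edges of $Q_n$ between $V_{i-1}$ and $V_i$. We define sets $S_i\subseteq V_i$ of size at least $N/2$, for $h\le i\le L-h$, starting with the set $S_h$ given by (b).

By regularity, $S_{i-1}$ has at least $|S_{i-1}|-b_i/d$ neighbors in $V_i$ through fast edges of $H$. If there are at least $N/2$ such neighbors, let them form $S_i$. Otherwise make a *detour*: apply (a) twice, and let $S_i$ consist of at least $3N/4$ vertices that are two slow edges away from $S_{i-1}$.

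Initially, and after each detour, the set has size at least $3N/4$. The next detour occurs only when the size would fall below $N/2$. Each detour can therefore be charged to its own interval of indices, on which $\sum_ib_i>dN/4$. Hence there are at most $4|Q_n|/(dN)$ detours.

The set $S_{L-h}$ has at least $N/2$ vertices, so it meets the set near $t$ given by (b). Each detour adds one to the length of the resulting walk, and therefore
$$\operatorname{dist}_H(s,t)\le2(2h+1)+(L-2h)+\frac{4|Q_n|}{dN}.$$
Together with (4) and $\alpha L\ge4h+4$, this gives
$$|Q_n|\ge\frac{dN}{4}(\alpha L-2h-2)\ge\frac{\alpha dNL}{8}\ge\frac{\alpha n}{128p}.$$
The theorem follows with $c=\alpha/128$. ∎

Some lower limit on $p$ is necessary. A simple graph has fewer than $n^2$ edges, so an $\Omega(n/p)$ bound is impossible for $p=o(1/n)$. The lower limit in Theorem 2 is within a logarithmic factor of this threshold.

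## V. Discussion

**A fixed number of collision checkers.** With $P$ checkers, a round of $b$ queries takes $\lceil b/P\rceil$ time slots. Theorem 1 therefore gives $O(n\lambda^3/(pP)+\sqrt n\,\lambda^{5/2})$ slots of collision checking. Under the assumptions of Theorem 2, $\Omega(n/(pP))$ slots are necessary even on simple graphs. The two bounds agree up to powers of $\lambda$ for all $P\le\sqrt n/p$.

**What does parallelism cost?** Theorem 1 does not subsume the bound of [2]. It spends an extra factor of $O(\lambda^3)$ in queries, uses the values $p_e$, and requires integer lengths. LazySP has none of these costs or requirements. Our bound on computation is also a large polynomial, and we make no claim of practical speed. We do not know whether $O(n/p)$ queries and $\tilde O(\sqrt n)$ rounds can be achieved together.

**Are $\sqrt n$ rounds needed?** We prove no lower bound on rounds. The square root comes from Lemma 3, which allows most of $J$ to sit on a few arcs that carry only about a $1/\sqrt n$ share of $\Theta$. We know of no roadmap that forces a long sequence of such steps. Whether polylogarithmically many rounds suffice for exact shortest paths with $\tilde O(n/p)$ queries is left open.
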